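# The Second Term of the Minimax Bahadur Risk for the Mean Level of a Regression Function

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05; Secondary 62G20, 62C20, 60F10.
*Key words and phrases.* Nonparametric regression, Bahadur efficiency, Chernoff function, nuisance parameter, second-order minimaxity.

**Abstract.** A location parameter is observed with an unknown centered trend and with i.i.d. errors having a known smooth log-concave density $p$. We study the minimax probability that the estimation error exceeds a fixed $c$. For every bounded convex class of trends, its logarithm exceeds the two-point Chernoff value by a quantity of the order of the minimax quadratic risk of recovering the trend in Gaussian noise, up to $O(\log n)$. The only exceptions are the densities, such as the Gaussian, for which $(\log p)''$ is $2c$-periodic. For Lipschitz trends the excess is asymptotically a constant times $n^{1/3}$. For periodic Sobolev trends and symmetric errors its asymptotics is found explicitly.

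## 1 Introduction

Suppose that we observe
$$Y_i=f(i/n)+\xi_i,\qquad i=1,\dots,n,\quad n\ge2,$$
where the $\xi_i$ are i.i.d. with a known density $p$. The function $f$ lies in a class such as $\Sigma(L)$, the functions on $[0,1]$ with Lipschitz constant $L$. We wish to estimate the mean level $\theta=n^{-1}\sum f(i/n)$. Separating $\theta$ from the trend, we write
$$Y_i=\theta+u_i+\xi_i,\qquad \theta\in\mathbb R,\quad u\in U\subset\mathbb R^n. \tag{1}$$
For a fixed $c>0$ put
$$R_n=R_n(U)=\inf_{\hat\theta}\ \sup_{\theta,\ u\in U}P_{\theta,u}\big(|\hat\theta-\theta|>c\big).$$
Then $n^{-1}\log R_n$ is the minimax form of the risk of Bahadur (1960), as in Korostelev (1996) and Korostelev and Spokoiny (1996). The next two assumptions are in force throughout.

**Assumption 1.** *The function $H=-\log p$ belongs to $C^3(\mathbb R)$, $H''>0$, and $H''$, $H'''$ are bounded.*

**Assumption 2.** *$U$ is a nonempty compact convex subset of $[-M,M]^n$, and $\sum u_i=0$ for $u\in U$.*

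We write $|\cdot|$ for the Euclidean or Hilbert norm and $\mathbf 1=(1,\dots,1)$. The letters $C,\kappa$ denote positive constants that depend only on $p,c,M$ (in Section 4 also on the function class) and may change from line to line. Let
$$S=S(c)=\min_{0\le s\le1}\log\int p^s(x-c)\,p^{1-s}(x+c)\,dx .$$

Without a trend, $n^{-1}\log R_n\to S$ (Chernoff, 1952; Sievers, 1978). Korostelev and Spokoiny (1996) showed that a hardest pair of hypotheses also determines the exponent for the value of a Lipschitz function at a point. We ask how accurately such pairs describe a nonparametric problem with non-Gaussian errors, and what takes over when they fail.

In model (1) no pair of hypotheses gives a lower bound above $e^{nS}$. Call $p$ *exceptional* if $H''$ is $2c$-periodic; only Gaussian densities are exceptional for every $c$. For exceptional $p$ a shifted sample mean gives $R_n\le2e^{nS}$ for every $U$, so the trend is harmless. Both facts are checked in Section 2.

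Let $\mathcal E(U)=\inf_{\hat u}\sup_{u\in U}E|\hat u-u|^2$ be the minimax risk of estimating $u$ from one observation distributed as $N(u,I_n)$. Our first result is that, for every non-exceptional $p$ and all $n$ and $U$,
$$\kappa\,\mathcal E(U)-C\log n\ \le\ \log R_n(U)-nS\ \le\ C\,\mathcal E(U)+C\log n. \tag{2}$$
No smoothness or entropy condition is imposed on $U$. In particular, for such $p$ and a fixed $M$, *the Chernoff exponent is attainable along a sequence $U_n$ if and only if the trend can be estimated consistently*, in the sense that $\mathcal E(U_n)=o(n)$.

The second result identifies the excess. Let $s_+\in(0,1)$ be the minimizer in the definition of $S$, and let $s_-=1-s_+$. Consider the density
$$q(x)=e^{-S}p^{s_+}(x-c)\,p^{s_-}(x+c),$$
which Korostelev and Spokoiny call least equidistant. Put
$$h_\pm=E_qH'(x\mp c),\qquad \zeta_\pm(x)=H'(x\mp c)-h_\pm,\qquad J_\pm=E_qH''(x\mp c).$$
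On a real Hilbert space let $Z_+,Z_-$ be centered jointly Gaussian processes with $EZ_a(u)Z_b(v)=E_q(\zeta_a\zeta_b)\,(u,v)$ for $a,b\in\{+,-\}$. For a subset $U$ of this space define
$$\Gamma(U)=\sup_{\mu_+,\mu_-}\ \log E\prod_{\pm}\Big(\int e^{Z_\pm(u)-J_\pm|u|^2/2}\mu_\pm(du)\Big)^{s_\pm}. \tag{3}$$
The supremum is over priors on $U$, where *prior* means a finitely supported probability measure.

Let $1/n\le\delta\le\omega\le1$. Suppose that $U$ is covered by $N$ sup-norm balls of radius $\delta$ centered in $U$, and that
$$u,v\in U,\quad |u-v|^2\le n\delta^2\quad\Longrightarrow\quad \|u-v\|_\infty\le\omega. \tag{4}$$
We prove that
$$\big|\log R_n(U)-nS-\Gamma(U)\big|\le C\Delta,\qquad \Delta=\log N+n\delta^2\omega+\log n. \tag{5}$$

For the Lipschitz class this gives
$$\log R_n=nS+\gamma\,(L^2n)^{1/3}+o(n^{1/3}), \tag{6}$$
where $\gamma=\gamma(p,c)$ is positive exactly when $p$ is non-exceptional. We obtain $\gamma$ as a variational limit, not in closed form.

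For Sobolev classes the constant can be computed. Let $W(\beta,L)$ consist of the 1-periodic functions with $\int_0^1(f^{(\beta)})^2\le L^2$, where $\beta\ge1$ is an integer. Let $p$ be symmetric and non-exceptional. Then $J_+=J_-=J$, and $\rho=E_q(\zeta_+-\zeta_-)^2/(4J)$ lies in $(0,1)$. Put
$$\varphi(z)=\log\frac{\sqrt{1-\rho+\rho z^2}-\rho z}{1-\rho},\qquad I_\beta=\int_0^1\varphi(t^\beta)\,dt .$$
For $W(\beta,L)$ we find
$$\log R_n=nS+(1+o(1))\,\frac{2\beta+1}{2\beta}\Big(\frac{I_\beta}{\pi}\Big)^{\frac{2\beta}{2\beta+1}}\big(\beta\rho JL^2n\big)^{\frac1{2\beta+1}}. \tag{7}$$

**Example 1.** For logistic errors,
$$S=\log\frac{c}{\sinh c},\qquad J=\frac12\Big(\frac{\coth c}{c}-\frac1{\sinh^2c}\Big),\qquad \rho=1-\frac1J\Big(\frac1{c^2}-\frac1{\sinh^2c}\Big).$$
Since $I_1=\rho^{-1/2}\arcsin\sqrt\rho-1$, both terms of (7) are then elementary functions of $c$ when $\beta=1$.

A general first-order theory of large deviation efficiency is due to Puhalskii and Spokoiny (1998). For fixed compact classes, the leading term $nS$ is within reach of their methods and of those of Korostelev and Spokoiny. Donoho (1994) and Juditsky and Nemirovski (2009) proved that a hardest pair controls the estimation of a linear functional over any convex class in Gaussian and certain other observation schemes. By (2), this cannot hold with the exact exponent for any non-exceptional density satisfying Assumption 1. Two-point bounds at high confidence are also studied, at the level of rates, by Ma, Verchand and Samworth (2024) and Compton and Valiant (2025).

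The nearest analogues of (7) concern quadratic loss. There the constant of Pinsker (1980) enters the second-order semiparametric risk (Golubev and Härdle, 2000; Dalalyan, Golubev and Tsybakov, 2006). The second term of (7) is equivalent to $\rho/2$ times Pinsker's risk, measured in units of the noise variance, as $\rho\to0$. We know of no earlier result that determines such a term for the Bahadur risk. The order of $\mathcal E(U)$ for an arbitrary bounded convex set is given by Neykov (2022).

Section 2 contains the lower bounds in (2) and (5). Section 3 constructs an estimator attaining the upper bounds. Formulas (6) and (7) are derived in Section 4, and the lemmas are proved in Section 5.

## 2 Lower Bounds

Let $b=\sup H''$. Since $(H')^2\le2b(H-\min H)$, the function $p\,e^{a|H'|}$ is integrable for every $a$. For bounded $v$ we also have $|H(x+v)-H(x)|\le C(1+|H'(x)|)$. These two facts justify all differentiations under the integral sign below.

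Put $\ell(x)=H(x+c)-H(x-c)$ and $W=\sum\ell(x_i)$. The choice of $s_+$ gives $E_q\ell=0$. Since $-q'/q=s_+H'(x-c)+s_-H'(x+c)$, integration by parts gives
$$s_+h_++s_-h_-=0,\qquad E_q\big[\zeta_\pm(s_+\zeta_++s_-\zeta_-)\big]=J_\pm. \tag{8}$$
As $H'$ is strictly increasing, $h_+<0<h_-$. Define
$$k_\pm(x,v)=\frac{p(x\mp c-v)}{p(x\mp c)}e^{-h_\pm v}=\exp\Big(v\zeta_\pm(x)-\frac{v^2}2H''(x\mp c)+O(|v|^3)\Big).$$
With $q^n(x)=\prod q(x_i)$ we have
$$p_u^\pm(x):=\prod_i p(x_i\mp c-u_i)=e^{\,nS\pm s_\mp W+h_\pm\sum u_i}\ q^n(x)\prod_i k_\pm(x_i,u_i). \tag{9}$$
For two priors on $\mathbb R^n$ let
$$m_\pm=\int\prod_i k_\pm(x_i,u_i)\,\mu_\pm(du),\qquad \mathcal A(\mu_+,\mu_-)=E_{q^n}\big[m_+^{s_+}m_-^{s_-}\big].$$

Let $\mathcal A^\circ(\mu_+,\mu_-)$ be the expectation in (3). It has the same form as $\mathcal A$, with the kernels $k^\circ_\pm(z,v)=\exp(vz_\pm-J_\pm v^2/2)$, where $(z_+,z_-)$ is centered Gaussian with the covariance of $(\zeta_+,\zeta_-)$.

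Both functionals are unchanged when the two priors are translated by the same vector $w$. For $\mathcal A$ this follows from (8), (9) and a change of variables. For $\mathcal A^\circ$, translation replaces $z_{\pm,i}$ by $z_{\pm,i}-J_\pm w_i$ and produces the factor $\prod_i\prod_\pm k_\pm^\circ(z_i,w_i)^{s_\pm}$. By (8), this factor is the likelihood ratio that gives $z_{\pm,i}$ the mean $J_\pm w_i$.

**Remark.** For point masses $\mathcal A\le1$; see the beginning of Section 5. By (9), the overlap of two simple hypotheses with $\theta\ge c$ and $\theta\le-c$ is therefore at most $e^{nS}$. If $p$ is exceptional, then $\ell(x)=a(x-x_0)$ with $a>0$. The two error probabilities of the estimator $\bar Y-x_0$ are then those of the test based on the sign of $W$, and each is at most $e^{nS}$.

A log-likelihood ratio fluctuates on the scale $\sqrt n$, which may be far above the term we seek. The next proposition removes this fluctuation by translating the data along $\mathbf 1$. Its hypothesis will come from Taylor's inequality
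$$\log p^\pm_u(x+\tau\mathbf 1)\ge\log p_u^\pm(x)-\tau\sum H'(x_i\mp c-u_i)-bn\tau^2/2. \tag{10}$$

**Proposition 1.** *Let $\mu_\pm$ be priors on $U-u^0$, where $u^0\in U$, and let $P_\pm=\int p_u^\pm\mu_\pm(du)$. Suppose that functions $A_\pm,F_\pm$ satisfy*
$$\log P_\pm(x+\tau\mathbf 1)\ge A_\pm(x)-\tau\big(nh_\pm+F_\pm(x)\big)-bn\tau^2/2$$
*for all $x,\tau$. Then, for every positive density $g$ and every function $D$ for which the expectations are finite,*
$$\log R_n\ge E_g\big[\min(A_+-s_-D,\ A_-+s_+D)-\log g\big]-\frac Cn E_g\big(D^2+F_+^2+F_-^2\big)-\log n-C .$$

*Proof.* No estimate is within $c$ of both $c+1/n$ and $-c$. Applying this to the data $Y-u^0$, we get $2R_n\ge\int m$, where $m(x)=\min\{P_+(x-\mathbf 1/n),P_-(x)\}$.

Put $\tau(x)=-D(x)/(n(h_--h_+))$. By (8), $-\tau(x)nh_\pm=\mp s_\mp D(x)$. Hence, for $|\tau-\tau(x)|\le1/n$,
$$\log m(x+\tau\mathbf 1)-\tau^2\ge T(x):=\min(A_+-s_-D,\ A_-+s_+D)-\frac Cn(D^2+F_+^2+F_-^2)-C.$$
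It follows that
$$\sqrt\pi\int m=\iint e^{-\tau^2}m(x+\tau\mathbf 1)\,d\tau\,dx\ge\frac2n\int e^{T}.$$
Jensen's inequality gives $\log\int e^T\ge E_g(T-\log g)$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, if $p$ is non-exceptional, then $\log R_n(U)\ge nS+\kappa\,\mathcal E(U)-C\log n$.*

*Proof.* By (8),
$$\sum_\pm s_\pm\big(E_q\zeta_\pm^2-J_\pm\big)=s_+s_-E_q(\zeta_+-\zeta_-)^2 .$$
The right side is positive because $H''$ is not $2c$-periodic. Suppose that $E_q\zeta_+^2>J_+$; the other case is the mirror image. Truncating and centering $\zeta_+$, we find a bounded function $\chi$ with $E_q\chi=0$ and
$$a:=E_q(\zeta_+\chi)-\tfrac12E_q\chi^2-\tfrac12J_+>0.$$

We may assume that $U$ has sup-norm diameter at most a small constant $r_0\le1$, to be chosen below. Indeed, contracting $U$ toward one of its points by a factor $\alpha\le1$ does not increase $R_n$, and the contracted set has quadratic risk at least $\alpha^2\mathcal E(U)$.

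Take a prior $\mu$ on $U$. Its mean $u^0$ belongs to $U$. Let $\mu_+$ be $\mu$ translated by $-u^0$, and let $\mu_-$ be the point mass at zero. Write $B_\mu(t)$ for the quadratic Bayes risk under $\mu$ from an observation $N(u,t^{-1}I_n)$. In particular $B_\mu(0)=\int|u|^2d\mu_+$.

We construct the density $g$ from Gaussian data. Fix $\varepsilon>0$ with $\varepsilon|\chi|\le1/2$ and put $t_0=\pi/(2\varepsilon^2)$. Draw $u\sim\mu_+$, then $y\sim N(u,t_0^{-1}I_n)$, and then independent $x_i$ with densities $q\,(1+\varepsilon\chi\,\mathrm{sign}\,y_i)$. Given $u$, the $x_i$ are independent with densities $q_{u_i}$, where
$$q_v=q\,(1+\vartheta(v)\chi),\qquad \vartheta(v)=\varepsilon\big(2\Phi(\sqrt{t_0}\,v)-1\big)=v+O(|v|^3),$$
and $\Phi$ is the standard normal distribution function. Let $g$ be the density of $x$, and let $\langle\cdot\rangle$ denote conditional expectation given $x$.

Put $e(x,v)=\log k_+(x,v)-\log(1+\vartheta(v)\chi(x))$ and $X=\langle\sum e(x_i,u_i)\rangle$. We have
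$$P_+(x+\tau\mathbf 1)=g(x)\Big\langle p_u^+(x+\tau\mathbf 1)\Big/\prod q_{u_i}(x_i)\Big\rangle .$$
By Jensen's inequality, (9) and (10), Proposition 1 applies with
$$A_+=\log g+nS+s_-W+X,\qquad F_+=\Big\langle\sum\big(H'(x_i-c-u_i)-h_+\big)\Big\rangle,$$
$$A_-=\log q^n+nS-s_+W,\qquad F_-=\sum\zeta_-(x_i).$$
For $D=W+X$, the first expectation in Proposition 1 equals
$$nS+s_+E_gX-E_g\log^+(g/q^n). \tag{11}$$

Taylor expansion gives $E_{q_v}e(x,v)=av^2+O(|v|^3)$. Thus $E_gX\ge aB_\mu(0)/2$ when $r_0$ is small.

Under $q_v$, $|v|\le1$, each of the variables $\ell(x)$, $\zeta_-(x)$, $H'(x-c-v)-h_+$ and $e(x,v)$ has bounded variance and a mean of the form $\mathrm{const}\cdot v+O(v^2)$. Since $\sum u_i=0$, the corresponding sums have second moments, given $u$, at most $C(n+|u|^4)\le Cn(1+r_0^2|u|^2)$. Therefore
$$n^{-1}E_g(D^2+F_+^2+F_-^2)\le C\big(1+r_0^2B_\mu(0)\big),$$
with $C$ independent of $r_0$.

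The last expectation in (11) is at most $1+\mathrm{KL}(g\,\|\,q^n)$. The randomization $y\mapsto x$ carries $N(0,t_0^{-1}I_n)$ to $q^n$. The mutual information of $u$ and $y$ equals $\frac12\int_0^{t_0}B_\mu(t)\,dt$ (Guo, Shamai and Verdú, 2005). By data processing,
$$\mathrm{KL}(g\,\|\,q^n)\le\frac{t_0}2B_\mu(0)-\frac12\int_0^{t_0}B_\mu(t)\,dt\le\frac{t_0}2\big(B_\mu(0)-B_\mu(t_0)\big).$$
Now fix $r_0$ small enough. There is then a constant $a_1\in(0,t_0/2)$ such that, for every prior $\mu$,
$$\Xi:=\log R_n-nS+\log n+C\ \ge\ \frac{t_0}2B_\mu(t_0)-\Big(\frac{t_0}2-a_1\Big)B_\mu(0). \tag{12}$$

Finally we condition on an auxiliary Gaussian observation, a device familiar from stochastic localization (Eldan, 2020). Apply (12) to the posterior of $\mu$ given an observation $N(u,t^{-1}I_n)$, and average. This replaces $B_\mu(0)$ and $B_\mu(t_0)$ by $B_\mu(t)$ and $B_\mu(t+t_0)$.

By the minimax theorem, $\mathcal E_t=\sup_\mu B_\mu(t)$ is the minimax quadratic risk at noise variance $1/t$. Since $U$ is convex, $t\mathcal E_t=\mathcal E(\sqrt t\,U)$ is nondecreasing in $t$. Consequently
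$$\Xi\ge\frac{t_0}2\mathcal E_{t+t_0}-\Big(\frac{t_0}2-a_1\Big)\mathcal E_t\ge\Big(a_1-\frac{t_0^2}{2(t+t_0)}\Big)\mathcal E_t .$$
For a large constant $t\ge1$ this is at least $a_1\mathcal E(U)/(2t)$. ∎

The sharp bound requires two lemmas.

**Lemma 1.** *Let $\mu_\pm$ be supported on $\{u:|u_i|\le r_i\ \text{for all}\ i\}$, where $r_i\le C$. Then*
$$|\log\mathcal A-\log\mathcal A^\circ|\le C\sum r_i^3.$$
*If also $\sum u_i=0$ on both supports, then for $\eta\in\{\ell,\zeta_+,\zeta_-\}$ and $|\tau|\le2$,*
$$E_{q^n}\big[m_+^{s_+}m_-^{s_-}e^{\tau\sum\eta(x_i)}\big]\le\mathcal A\,\exp\Big\{C\Big(n\tau^2+\sum r_i^3+|\tau|\sum r_i^2\Big)\Big\}.$$

**Lemma 2.** *Let $\delta,\omega,N$ be as in (4), and let $K=U+[-a,a]\mathbf 1$ with $0\le a\le C$. Call two priors on $K$ close if both are supported on a box $\{|u_i-u_i^0|\le r_i\}$ with*
$$u^0\in K,\qquad \sum r_i^2\le C_1n\delta^2,\qquad \max r_i\le C_1\omega.$$
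*For a suitable constant $C_1$, the supremum of $\mathcal A$ over all pairs of priors on $K$ is at most $(CnN)^2$ times its supremum over close pairs. The same holds for $\mathcal A^\circ$.*

**Theorem 2.** *Under Assumptions 1 and 2, with $\delta,\omega,N$ as in (4), $\log R_n(U)\ge nS+\Gamma(U)-C\Delta$.*

*Proof.* Put $V=n\delta^2$ and $V_1=1+V\omega$. Then $V^2\le nV_1$ and $V_1\le2n$. By Lemmas 1 and 2, there is a close pair on $U$ with $\log\mathcal A\ge\Gamma(U)-C\Delta$. Translate it by $-u^0$.

Let $\langle\cdot\rangle_\pm$ denote the posterior expectations under $P_\pm$. By (10) and Jensen's inequality, Proposition 1 applies with
$$A_\pm=\log P_\pm,\qquad F_\pm=\Big\langle\sum\big(H'(x_i\mp c-u_i)-h_\pm\big)\Big\rangle_\pm.$$
Take
$$D=\log(P_+/P_-)=W+\log(m_+/m_-),\qquad g=q^nm_+^{s_+}m_-^{s_-}/\mathcal A.$$
The first expectation in Proposition 1 is then exactly $nS+\log\mathcal A$. It remains to prove that
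$$E_g(D^2+F_+^2+F_-^2)\le CnV_1. \tag{13}$$
We repeatedly use the following fact: if $Ee^{X}$ and $Ee^{-X}$ are at most $e^{y}$, where $y\ge1$, then $EX^2\le Cy^2$.

Take $\tau=\pm\sqrt{V_1/n}$ in Lemma 1. Since $|\tau|V\le V_1$, we get $E_ge^{\tau\sum\eta(x_i)}\le e^{CV_1}$. Thus $W$ and $\sum\zeta_\pm(x_i)$ have second moments at most $CnV_1$.

For bounded $v$ we have $E_qk_\pm(x,v)\le e^{Cv^2}$ and $E_q\log k_\pm(x,v)\ge-Cv^2$. Hence $E_{q^n}m_\pm\le e^{CV}$ and, by Jensen's inequality, $\mathcal A\ge e^{-CV}$. It follows that
$$E_g(m_\pm/m_\mp)^{s_\mp}=E_{q^n}m_\pm/\mathcal A\le e^{CV}.$$
So $E_g\log^2(m_+/m_-)\le C(1+V)^2\le CnV_1$.

Finally, since $\sum u_i=0$, we have $F_+=\sum\zeta_+(x_i)+\langle G\rangle_+$, where
$$G=\sum\big(H'(x_i-c-u_i)-H'(x_i-c)+J_+u_i\big).$$
The $i$th summand is $u_i$ times a bounded variable with $q$-mean zero, plus $O(u_i^2)$. The inequalities of Jensen and Hölder give
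$$E_ge^{\pm s_+\langle G\rangle_+}\le\mathcal A^{-1}\Big(E_{q^n}\int e^{\pm G}\prod k_+(x_i,u_i)\,d\mu_+\Big)^{s_+}\big(E_{q^n}m_-\big)^{s_-}\le e^{CV}.$$
Hence $E_g\langle G\rangle_+^2\le CnV_1$. The term $F_-$ is treated in the same way, and (13) follows. ∎

## 3 Efficient Estimator for the Mean Level

Let $\tilde\theta$ be a sample median. We have
$$P_{\theta,u}(|\tilde\theta-\theta|>A)\le2^nP(|\xi_1|>A-M)^{n/2}.$$
Fix a constant $A\ge c+1$ for which the right side is at most $e^{nS}$.

Put $c'=c-1/n$. We may assume that $c'>0$, since for bounded $n$ the upper bounds below are trivial. Consider the hypotheses
$$\mathcal H_+:\ c'\le\theta\le3A,\ u\in U,\qquad\qquad \mathcal H_-:\ -3A\le\theta\le-c',\ u\in U.$$
Let $K=U+[-3A,3A]\mathbf 1$, and let $\mathcal A(K)\ge1$ be the supremum of $\mathcal A$ over priors on $K$.

Under $\mathcal H_\pm$ the vector $Y-\xi$ has the form $\pm c\mathbf 1+v$, with $v\in K$ and $\pm\sum v_i\ge-1$. Therefore $h_\pm\sum v_i\le C$. By (9), any finite mixtures $P_\pm$ of densities from $\mathcal H_\pm$ satisfy
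$$\int\min(P_+,P_-)\le\int P_+^{s_+}P_-^{s_-}\le Ce^{nS}\mathcal A(K).$$

For two dominated families, the least sum of the maximal error probabilities of a test equals the supremum of $\int\min(P_+,P_-)$ over finite mixtures (Le Cam, 1986, Section 16.4). Rounding a randomized test at $1/2$ at most doubles its errors. Thus there is a test $\psi$ with values in $\{+,-\}$ whose errors under $\mathcal H_\pm$ are at most $Ce^{nS}\mathcal A(K)$. This step proves existence only and does not provide a fast algorithm. Define
$$\theta_n^*=\min\big\{t\in n^{-1}\mathbb Z:\ |t-\tilde\theta|\le2A,\ \ \psi(Y-t\mathbf 1)=-\big\},$$
and put $\theta_n^*=\tilde\theta$ if the set is empty.

**Lemma 3.** *For every compact convex $K\subset[-C,C]^n$ we have $\log\mathcal A(K)\le C(\mathcal E(K)+1)$. For every compact convex $K$ in a Euclidean space, $\Gamma(K)\le C(\mathcal E(K)+1)$.*

**Lemma 4.** *(a) If $U_1,U_2$ lie in orthogonal subspaces, then $\Gamma(U_1+U_2)\le\Gamma(U_1)+\Gamma(U_2)$. The value of $\Gamma$ on a line is finite, and $0\le\Gamma(U_1)\le C\sup_{u\in U_1}|u|^2$.*

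*(b) If two families $\{u_\alpha\}$, $\{u'_\alpha\}$ in Hilbert spaces satisfy $|(u_\alpha,u_{\alpha'})-(u'_\alpha,u'_{\alpha'})|\le\varepsilon$ for all $\alpha,\alpha'$, then their values of $\Gamma$ differ by at most $C\varepsilon$.*

**Theorem 3.** *Under Assumptions 1 and 2, for all $\theta\in\mathbb R$ and $u\in U$,*
$$\log P_{\theta,u}(|\theta_n^*-\theta|>c)\le nS+C\,\mathcal E(U)+C\log n .$$
*With $\delta,\omega,N$ as in (4), the left side is also at most $nS+\Gamma(U)+C\Delta$.*

*Proof.* Suppose that $|\tilde\theta-\theta|\le A$, and that $\psi(Y-t\mathbf 1)$ equals the sign of $\theta-t$ at every grid point with $c'\le|t-\theta|\le3A$. The search interval contains $[\theta-A,\theta+A]$ and lies in $[\theta-3A,\theta+3A]$. Hence $\theta-c'<\theta^*_n\le\theta+c'+1/n$. A union bound over the grid gives
$$P_{\theta,u}(|\theta_n^*-\theta|>c)\le Cn\,e^{nS}\mathcal A(K).$$

The set $K$ is the orthogonal sum of $U$ and a segment, so $\mathcal E(K)\le\mathcal E(U)+1$. Lemma 3 gives the first assertion. Lemmas 1 and 2 give $\log\mathcal A(K)\le\Gamma(K)+C\Delta$, and Lemma 4(a) gives $\Gamma(K)\le\Gamma(U)+C$. This proves the second. ∎

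Theorems 1–3 establish (2) and (5).

## 4 Lipschitz and Sobolev Regression

Let $\mathcal F$ be either $W(\beta,L)$ or $\Sigma(L)$; in the latter case put $\beta=1$. Let $U_n$ be the set of the vectors $(f(i/n))_{i\le n}$, $f\in\mathcal F$, centered at their means. Let $\mathcal F^0\subset L^2[0,1]$ consist of the members of $\mathcal F$ with integral zero.

All these functions satisfy $\|f'\|_2\le L$. Thus Assumption 2 holds with $M=L$, and a difference $w$ of two elements of $U_n$ obeys $|w_i-w_j|\le2L\sqrt{|i-j|/n}$. If $|w|^2\le n\delta^2$, every window of $\lceil n\delta\rceil$ indices contains a $j$ with $|w_j|\le\sqrt\delta$. So (4) holds with $\omega=(2L+1)\sqrt\delta$. Moreover $\log N\le C\delta^{-1/\beta}$ (Birman and Solomjak, 1967). For $\delta=n^{-\beta/(2\beta+1)}\log n$ we obtain $\Delta=o(n^{1/(2\beta+1)})$.

The functions in $\mathcal F^0$ and their pairwise products have uniformly bounded variation. The inner products in $U_n$ and in $\sqrt n\,\mathcal F^0$ therefore differ by $O(1)$. By (5) and Lemma 4(b),
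$$\log R_n=nS+\Gamma(\sqrt n\,\mathcal F^0)+o\big(n^{1/(2\beta+1)}\big). \tag{14}$$

Let $\Sigma_T\subset L^2[0,T]$ be the set of functions with Lipschitz constant 1.

**Theorem 4.** *Under Assumption 1, formula (6) holds for $\Sigma(L)$, with*
$$\gamma=\lim_{T\to\infty}\Gamma(\Sigma_T)/T=\inf_{T>0}\Gamma(\Sigma_T)/T<\infty.$$
*Moreover $\gamma>0$ if and only if $p$ is non-exceptional.*

*Proof.* Let $\Sigma_T^0$ be the subset of functions with integral zero. By Lemma 4(a),
$$\Gamma(\Sigma_T^0)\le\Gamma(\Sigma_T)\le\Gamma(\Sigma^0_T)+C\le C(1+T^3).$$
Splitting the interval in two shows that $\Gamma(\Sigma_T)$ is subadditive in $T$. The limit therefore exists and equals the infimum. For $T=(L^2n)^{1/3}$, the map $\sqrt n f\mapsto(T/L)f(\cdot/T)$ is an isometry of $\sqrt n\,\mathcal F^0$ onto $\Sigma_T^0$. Now (14) gives (6).

Take zero-sum bumps on disjoint blocks of about $n^{2/3}$ indices, with heights of order $n^{-1/3}$. They show that $U_n$ contains an orthogonal sum of at least $\kappa n^{1/3}$ segments whose lengths are bounded below. Thus $\mathcal E(U_n)\ge\kappa n^{1/3}$, and Theorem 1 gives $\gamma>0$ for non-exceptional $p$.

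If $p$ is exceptional, then $\zeta_+=\zeta_-$ and, by (8), $J_\pm=E_q\zeta_\pm^2$. Both integrals in (3) then have mean 1, so $\Gamma\equiv0$ by Hölder's inequality. ∎

**Theorem 5.** *Under Assumption 1, if $p$ is symmetric and non-exceptional, then (7) holds for $W(\beta,L)$.*

*Proof.* Here $s_\pm=1/2$. By symmetry and (8), the variables $(\zeta_++\zeta_-)/2$ and $(\zeta_+-\zeta_-)/2$ are uncorrelated, with variances $J$ and $\rho J>0$. Also $J(1-\rho)=E_q\zeta_+\zeta_->0$, because both functions increase strictly.

Pass to Fourier coefficients and multiply them by $\sqrt J$. We must then evaluate (3) on the ellipsoid
$$\sum a_ju_j^2\le Q=JL^2n,\qquad 0<a_j\sim(\pi j)^{2\beta},$$
with the kernels $K_\pm(u)=\exp\{\sum(x_j\pm y_j)u_j-|u|^2/2\}$. Here $x_j\sim N(0,1)$ and $y_j\sim N(0,\rho)$ are independent. We follow the plan of Pinsker (1980), matching a linear filter with a Gaussian prior.

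For $0\le w\le1$ put $z=(1-w)/\sqrt{1-\rho w^2}$. This is a decreasing bijection of $[0,1]$, and direct substitution gives
$$\varphi(z)=-\tfrac12\log(1-\rho w^2),\qquad -z\varphi'(z)=\frac{\rho w(1-w)}{1-\rho w}. \tag{15}$$
For a large number $d$ let
$$\lambda=\frac{\rho}{2(\pi d)^{2\beta}},\qquad z_j=\min\Big(1,\frac{\sqrt{a_j}}{(\pi d)^\beta}\Big),$$
and let $w_j$ correspond to $z_j$. As $d\to\infty$, Riemann summation and an integration by parts give
$$\sum\varphi(z_j)\sim dI_\beta,\qquad -\tfrac12\sum z_j\varphi'(z_j)\sim \frac{dI_\beta}{2\beta}. \tag{16}$$

*Upper bound.* Integrating first over $y$, we find in one coordinate
$$E\exp\{(x\pm y)v-v^2/2\mp wxy\}=\exp\{\varphi(z)+\rho z^2v^2/2\}.$$
Insert the factors $\exp(\mp\sum w_jx_jy_j)$ into the two integrals in (3). They cancel in the product. Now apply the Cauchy–Schwarz inequality. Since $\rho z_j^2/2\le\lambda a_j$, we obtain
$$\Gamma\le\sum\varphi(z_j)+\lambda Q.$$
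Choose $d=d_*$ so that $\lambda Q=dI_\beta/(2\beta)$, that is, $d_*^{2\beta+1}=\beta\rho Q/(\pi^{2\beta}I_\beta)$. The bound becomes $(1+o(1))(1+1/(2\beta))\,d_*I_\beta$, which is the second term of (7).

*Lower bound.* Fix $\varepsilon\in(0,1)$ and take $d=(1+\varepsilon)^{-1/(2\beta+1)}d_*$. Then $\lambda Q=(1+\varepsilon)dI_\beta/(2\beta)$. We use only the coordinates with $z_j<1$ and set the others to zero.

Put $\tau_j=w_j/(1-w_j)$ and note that
$$1-2\lambda a_j\tau_j=\frac{1-\rho w_j}{1-\rho w_j^2}>0 .$$
Let $\nu$ be the product of the centered normal laws with variances $\tau_j/(1-2\lambda a_j\tau_j)$. Then
$$\tilde m_\pm:=\int K_\pm(u)\,e^{-\lambda\sum a_ju_j^2}\,\nu(du)=\prod_j\sqrt{(1-2\lambda a_j\tau_j)(1-w_j)}\ e^{w_j(x_j\pm y_j)^2/2}.$$
It follows that $E\sqrt{\tilde m_+\tilde m_-}=\exp\sum\varphi(z_j)$.

Let $E^*$ denote expectation after tilting the law of $(x,y)$ by $\sqrt{\tilde m_+\tilde m_-}$. Under this law the $x_j,y_j$ are independent centered normal variables, with variances $1/(1-w_j)$ and $\rho/(1-\rho w_j)$. Let $\langle\cdot\rangle_\pm$ average over $u$ with the normalized integrand of $\tilde m_\pm$. Under it the $u_j$ are independent $N(w_j(x_j\pm y_j),w_j)$.

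Thus under $E^*\langle\cdot\rangle_\pm$ the $u_j$ are independent centered normal variables. By (15), the mean of $\lambda a_ju_j^2$ is
$$\frac{\rho z_j^2}2\Big(\frac{w_j}{1-w_j}+\frac{\rho w_j^2}{1-\rho w_j}\Big)=-\frac12z_j\varphi'(z_j).$$
These means are bounded, so $\lambda\sum a_ju_j^2$ has variance $O(d)$. Consider the set
$$B=\Big\{u:\ (1-\varepsilon)\frac{dI_\beta}{2\beta}\le\lambda\sum a_ju_j^2\le\lambda Q\Big\}.$$
By (16) and Chebyshev's inequality, $E^*\langle1_B\rangle_\pm\to1$.

The set $B$ is a finite-dimensional compact subset of the ellipsoid. By dominated convergence, $\nu(\cdot\mid B)$ may be used for both priors in (3). Dropping the normalizing factor $1/\nu(B)\ge1$, we get
$$\Gamma\ge(1-\varepsilon)\frac{dI_\beta}{2\beta}+\sum\varphi(z_j)+\log E^*\sqrt{\langle1_B\rangle_+\langle1_B\rangle_-}.$$
The last term tends to zero. Let $n\to\infty$ and then $\varepsilon\to0$, and apply (14). ∎

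**Remark.** In Proposition 1 and in the definition of $c'$, the shift $1/n$ may be replaced by any fixed multiple of $1/n$. All the bounds therefore persist if the threshold in $R_n$ is changed by $O(1/n)$. Hence Theorems 4 and 5 also hold for the estimation of $\int_0^1f$.

## 5 Proof of Lemmas

We begin with a bound for two balls, in the manner of Birgé (1983) and Le Cam (1986). Let $\mu_\pm$ be supported within Euclidean distance $\varepsilon$ of points $u^\pm$, with the supports and the points contained in $[-C,C]^n$. We claim that
$$\log\mathcal A(\mu_+,\mu_-)\le-\kappa|u^+-u^-|^2+C\varepsilon^2. \tag{17}$$

By translation invariance, $\log E_q[k_+(x,v)^{s_+}k_-(x,v')^{s_-}]$ is a function $\Lambda(v-v')$. Clearly $\Lambda(0)=\Lambda'(0)=0$. Differentiating once in $v$ and once in $v'$ gives
$$-\Lambda''(v-v')=s_+s_-\,\mathrm{Cov}\big(H'(x-c-v),\,H'(x+c-v')\big)>0,$$
where the covariance is taken under the correspondingly tilted law. Thus $\Lambda\le0$. On bounded intervals, $\Lambda(t)\le-\kappa t^2$ and $|\Lambda'(t)|\le C|t|$.

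Let $E_i$ denote expectation under $q$ tilted by $\prod_\pm k_\pm(x,u_i^\pm)^{s_\pm}$. Hölder's inequality under the product of these laws gives
$$\log\mathcal A\le\sum_i\Lambda(u_i^+-u_i^-)+\sum_\pm s_\pm\max_{u\in\mathrm{supp}\,\mu_\pm}\sum_i\log E_i\frac{k_\pm(x,u_i)}{k_\pm(x,u_i^\pm)}.$$
As a function of $u_i$, the last logarithm vanishes at $u_i^\pm$. Its derivative there is $\pm\Lambda'(u_i^+-u_i^-)/s_\pm$, and its second derivative is bounded. The sum over $\pm$ is therefore at most $C(|u^+-u^-|\varepsilon+\varepsilon^2)$, and (17) follows.

For $\mathcal A^\circ$ all these functions are quadratic, and $\Lambda(t)=-s_+s_-E_q(\zeta_+\zeta_-)t^2/2$. So (17) holds for $\mathcal A^\circ$ without the restriction to a cube.

Next, partition the parameter set into cells. Write $\mu_\pm=\sum_jw_j^\pm\mu_\pm^j$, where $\mu_\pm^j$ is a prior on the $j$th cell. Subadditivity of $t\mapsto t^{s_\pm}$ gives
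$$\mathcal A(\mu_+,\mu_-)\le\sum_{j,l}(w_j^+)^{s_+}(w_l^-)^{s_-}\mathcal A(\mu_+^j,\mu_-^l), \tag{18}$$
and likewise for $\mathcal A^\circ$.

**Proof of Lemma 1.** We use Lindeberg's replacement method (see Chatterjee, 2006) in multiplicative form.

First consider one coordinate. Let $\nu_\pm$ be priors on $[-r,r]$, with means $\alpha_\pm$ and second moments $\beta_\pm$. Put
$$\Psi(t)=\prod_\pm\Big(\int k_\pm(x,tv)\,\nu_\pm(dv)\Big)^{s_\pm},\qquad 0\le t\le1.$$
Assumption 1 gives $|\log\Psi|\le C(1+|H'(x)|)$ and $|\Psi'''|\le Cr^3e^{C|H'(x)|}$. Also $E_q\Psi'(0)=0$, and
$$E_q\Psi''(0)=\sum_\pm s_\pm\big[(\beta_\pm-\alpha_\pm^2)E_q\zeta_\pm^2-\beta_\pm J_\pm\big]+E_q\big(s_+\alpha_+\zeta_++s_-\alpha_-\zeta_-\big)^2. \tag{19}$$
For the Gaussian kernels the same bounds hold with $|z_+|+|z_-|$ in place of $|H'(x)|$, and the value (19) is the same. The two expectations of $\Psi(1)$ are bounded away from zero and differ by $O(r^3)$. Their ratio is thus $\exp O(r^3)$, uniformly in $\nu_\pm$.

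Now let each of the $n$ coordinates carry kernels of either type, and condition on the variables of all coordinates except the $i$th. Then
$$m_\pm=m_\pm^{(i)}\int k_\pm(x_i,v)\,\nu_\pm(dv).$$
Here $m_\pm^{(i)}$ is the integral with the $i$th factor omitted, and $\nu_\pm$ is a prior on $[-r_i,r_i]$. Both depend only on the other coordinates. Changing the type of coordinate $i$ therefore multiplies the conditional expectation, and hence the full expectation, by $\exp O(r_i^3)$. Changing all the coordinates in turn proves the first assertion.

For the second assertion, let $q^\tau$ be the density proportional to $qe^{\tau\eta}$. The left side equals $(E_qe^{\tau\eta})^n\le e^{Cn\tau^2}$ times the expectation of $m_+^{s_+}m_-^{s_-}$ under $(q^\tau)^n$. Since $\sum u_i=0$, we may replace $h_\pm$ in $k_\pm$ by $E_{q^\tau}H'(x\mp c)$ without changing $m_\pm$. The one-coordinate expansion then holds under $q^\tau$, and the moments of $x$ in (19) change by $O(|\tau|)$. Replacing these coordinates by the original ones costs a factor $\exp O(r_i^3+|\tau|r_i^2)$ each. ∎

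**Proof of Lemma 2.** Partition $K$ into at most $CnN$ cells, each within sup-norm distance $2\delta$ of a center in $K$. By (18) it suffices to consider priors on two cells, with centers $u^+$ and $u^-$.

Apply (17) with $\varepsilon^2=4n\delta^2$. The functional is at most 1 unless $|u^+-u^-|^2\le C_2n\delta^2$, for some constant $C_2\ge1$. The value 1 is attained by two equal point masses, which form a close pair.

In the remaining case, orthogonality shows that the constant components of $u^+$ and $u^-$ differ by at most $\sqrt{C_2}\,\delta$. By convexity and (4), their components in $U$ differ by at most $\sqrt{C_2}\,\omega$ in the sup-norm. The pair is then close, with $u^0=u^+$ and $r_i=2\delta+|u_i^+-u_i^-|$. ∎

**Proof of Lemma 3.** Let $\kappa\le1$ be as in (17), and put $t=\kappa/2$. As in the proof of Theorem 1, the minimax quadratic risk on $K$ at noise variance $1/t$ satisfies $\mathcal E_t\le\mathcal E(K)/t$. Take $\varepsilon^2=8\mathcal E_t+1$ and a maximal $\varepsilon$-separated set $\{u^j\}$ in $K$.

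A ball of radius $\sqrt y$ contains at most $4e^{ty}$ of these points. Otherwise Fano's inequality, with mutual information at most $ty/2$, would give a testing error of at least $1/2$, and hence $\mathcal E_t\ge\varepsilon^2/8$. Consequently, for every $j$,
$$\sum_le^{-\kappa|u^j-u^l|^2}\le\int_0^\infty\kappa e^{-\kappa y}\,4e^{ty}\,dy=8.$$
Assign each point of $K$ to a nearest $u^j$. Use (17), (18) and the inequality $(w_j^+)^{s_+}(w_l^-)^{s_-}\le s_+w_j^++s_-w_l^-$. This gives $\mathcal A\le8e^{C\varepsilon^2}$. The same argument applies to $\mathcal A^\circ$. ∎

**Proof of Lemma 4.** (a) Condition on the processes $Z_\pm$ on the first subspace. As in Lemma 1, each integral in (3) factors into an integral over $U_1$ and an integral against a prior on $U_2$. The conditional expectation of the second pair of factors is at most $e^{\Gamma(U_2)}$. This proves subadditivity.

A segment has $\mathcal E\le1$, so Lemma 3 bounds $\Gamma$ on a line. Two equal point masses give $\Gamma\ge0$. Hölder's inequality gives $\Gamma(U_1)\le C\sup|u|^2$.

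(b) This is the Gaussian interpolation used by Chatterjee (2005). For fixed priors, the expectation in (3) is $E\,\Theta(X)$. Here $X$ is a finite Gaussian vector and
$$\Theta(X)=\prod_\pm\Big(\sum_jw_j^\pm e^{X_j^\pm}\Big)^{s_\pm}.$$
The sum of the absolute values of all first and second partial derivatives of $\Theta$ is at most $C\Theta$. The means and covariances of $X$ for the two families differ entrywise by at most $C\varepsilon$. Interpolate them linearly with a parameter $t\in[0,1]$. Gaussian integration by parts gives $|\frac d{dt}E\Theta|\le C\varepsilon\,E\Theta$. Integrating in $t$ and taking suprema over the priors completes the proof. ∎
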